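# A Short Proof of Uniform Consistency for Dense Precision Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caner, Capponi, Daniele and Stojnic proved that a class of projection-based estimators recovers all rows of a precision matrix uniformly under a latent factor model. We give a short, self-contained proof of their theorem, for the same estimators, under the same assumptions and with the same rate. One scalar, the length of the vector of fitted values, controls both the diagonal and the off-diagonal part of a row. The only probabilistic input is concentration for the length of a sub-Gaussian vector, which we prove in a few lines. The argument needs no Woodbury formula, no concentration of sample covariance matrices and no analysis of the projection bias. It also yields a somewhat sharper rate.

**Keywords:** Precision Matrix, Factor Models, Orthogonal Projection, Principal Component Regression

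## 1 Introduction

A precision matrix can be estimated by regressing each of $p$ variables on the others, because the coefficients and the residual variance of the $j$-th regression determine the $j$-th row. Caner, Capponi, Daniele and Stojnic (2025), henceforth CCDS, run these regressions after projecting the regressors onto a subspace. They analyze the resulting dense estimator under a latent factor model. Their main result, CCDS Theorem 3, is a rate of convergence for the largest Euclidean error among the $p$ rows.

Their proof has three stages. The population coefficients are computed by the Woodbury formula. The coefficient error is then split into five terms, using a pseudoinverse of the loading matrix. Finally, the error in the residual variance, which they identify as the main difficulty, is expanded into seven sample-moment terms and a term involving the coefficient error.

This note replaces those stages with three observations. Let $H_j$ be the hat matrix of the $j$-th regression and $y_j$ its response.

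1. The residual sum of squares is $\|y_j\|^2-\|H_jy_j\|^2$. The coefficient vector has length at most $\|H_jy_j\|$ divided by the smallest retained singular value. Hence one bound on $\|H_jy_j\|$ serves for both.
2. The rank of $H_j$, times the square of that singular value, is at most the total sum of squares of the data. This controls the degrees of freedom lost in the regression.
3. The standard deviation of the factor component of $y_j$ is at most a constant times one of the terms in the claimed rate. That component can therefore be bounded by its length, without asking how well the regression fits it.

The main contribution is the resulting proof of CCDS Theorem 3, which appears below as Theorem 2(i). The same proof removes the explicit factors of $K$, a factor $\sqrt{\log p}$ and the projection bias from the rate. As a supplement, we recover the rates in the two intermediate theorems of CCDS and extend consistency to pervasive factors.

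**Previous Literature:** The closest work is CCDS, and we know of no other proof of their theorem. The coefficient estimator and the quantities describing it are due to Bing et al. (2021); see also Bunea et al. (2022). Like Bing et al. and CCDS, we condition on the regressors and bound a pseudoinverse through the retained signal. Appendix B of CCDS notes that, under an additional eigenvalue condition, their assumptions force the loadings to vanish. Our third observation is an unconditional form of that remark, and what is new is its use to prove the theorem.

The sum-of-squares identity is classical. So is the comparison of residual and idiosyncratic variances in Lemma 1(ii); see Guttman (1940, 1956). Our tail bound is standard, and its proof uses Gaussian linearization as in Hsu et al. (2012). Other approaches include the sparse row regressions of Meinshausen and Bühlmann (2006) and the factor-based estimator of Fan et al. (2013). Lin et al. (2026) use projections without sparsity for a different target, a single partial correlation.

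Sections 2 and 3 set out the model and the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Assumptions

We keep the notation of CCDS. The data form an $n\times p$ matrix
$$Y=FA'+U. \tag{1}$$
The rows of $F$ are latent factors $f_t'$ with $f_t\in\mathbb R^K$, and the rows of the deterministic matrix $A$ are loadings $a_j'$. Write $y_j,u_j$ for the $j$-th columns of $Y,U$. A subscript $-j$ deletes outcome $j$, so that
$$y_j=Fa_j+u_j,\qquad Y_{-j}=FA_{-j}'+U_{-j}. \tag{2}$$
Let $\sigma_j^2=Eu_{jt}^2$ and $\Sigma_f=Ef_tf_t'$. Let $\Sigma_{U,-j}$ and $\Sigma$ be the covariance matrices of a row of $U_{-j}$ and of a row of $Y$. The target is $\Theta=\Sigma^{-1}$, with rows $\Theta_j'$. The model may vary with $n$.

A random variable $z$ is $\gamma$-sub-Gaussian if $Ee^{\lambda z}\le e^{\lambda^2\gamma^2/2}$ for all real $\lambda$. The following are the assumptions of CCDS, with redundant clauses omitted.

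**Assumption 1.** The $f_t$ are identically distributed with mean zero. For each $j$, so are $u_{j1},\dots,u_{jn}$. All the $f_t$ and $u_{jt}$ are mutually independent.

**Assumption 2.** There are constants with $0<c\le\sigma_j^2\le\Gamma<\infty$ for all $j$.

**Assumption 3.** (i) $p\le n^{C_p/2}$ for a constant $C_p>0$. (ii) $p>K+1$, the matrices $\Sigma_f$ and $A_{-j}$ have rank $K$, $\|\Sigma_f\|\le C$, and $\max_j\|A_{-j}\|=O(\sqrt p)$.

**Assumption 4.** For a constant $\gamma\ge1$, the variables $u_{jt}/\sigma_j$ and $v'\Sigma_f^{-1/2}f_t$, for every unit vector $v$, are $\gamma$-sub-Gaussian. The entries of $A$ are bounded by a constant.

The rate involves the deterministic quantities
$$\bar\xi=\min_j\frac{\lambda_K(A_{-j}\Sigma_fA_{-j}')}{\|\Sigma_{U,-j}\|},\qquad d_{2n}=\max_j\|A_{-j}\Sigma_fa_j\|.$$
It also involves three random quantities $\bar r,\bar\eta,\bar\Psi$, defined in Section 3, through
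$$r_{w1}=\max\left(\sqrt{\frac{\log n+\bar r}{n\bar\eta}},\ \sqrt{\frac K{\bar\xi}},\ \sqrt{\frac{K\bar\Psi}{\bar\xi\bar\eta}},\ \sqrt{\frac K{\bar\xi\bar\eta}}\right). \tag{3}$$

**Assumption 5.** (i) $K>\log n/\log p$ whenever $n>p$. (ii) $K^3/n\to0$ and $K\sqrt{\max(\log p,\log n)/n}\to0$. (iii) Both $K\sqrt{p\log p/n}\,r_{w1}$ and $d_{2n}r_{w1}$ tend to zero in probability, and $d_{2n}$ is nondecreasing in $n$.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $Z^+$ the Moore–Penrose inverse, and $\lambda_K$ the $K$-th largest eigenvalue. The constant $C$ may change from line to line but does not depend on $n,p,K$ or $j$. For a possibly random $R_n>0$, $X_n=O_p(R_n)$ means that $X_n/R_n$ is bounded in probability. Throughout, $n$ is large enough that $C_p\log n\le n$.

## 3 General Linear Estimators

Let $\alpha_j^*$ minimize $E(y_{jt}-Y_{-jt}'\alpha)^2$ over $\alpha\in\mathbb R^{p-1}$, where $Y_{-jt}'$ is row $t$ of $Y_{-j}$. Let $\tau_j^2$ be the minimum value. Put
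$$\bar a_j=\Sigma_f^{1/2}a_j,\qquad \bar A_{-j}=A_{-j}\Sigma_f^{1/2},\qquad s=\max_j\|\bar a_j\|.$$
Thus $s$ is the largest standard deviation of a factor component $f_t'a_j$.

**Lemma 1.** *Under Assumptions 1–3, the following hold for every $j$.*

*(i) $\Theta_{j,j}=1/\tau_j^2$ and $\Theta_{j,-j}=-\alpha_j^{*\prime}/\tau_j^2$.*

*(ii) For every $b\in\mathbb R^{p-1}$,*
$$c\|\alpha_j^*\|^2\le\tau_j^2-\sigma_j^2\le\|\bar a_j-\bar A_{-j}'b\|^2+\Gamma\|b\|^2.$$
*In particular, $c\le\sigma_j^2\le\tau_j^2\le\sigma_j^2+s^2$ and $\|\alpha_j^*\|\le s/\sqrt c$.*

*(iii) $s\le d_{2n}/\sqrt{c\bar\xi}$.*

The estimator imitates part (i).

**Definition 1** (Bing et al., 2021; CCDS). For each $j$, let $\hat B=\hat B_j(Y_{-j})$ be a matrix with $p-1$ rows whose columns are orthonormal up to a common scalar. Set
$$\tilde\alpha_j=\hat B(Y_{-j}\hat B)^+y_j,\qquad \tilde\tau_j^2=\frac{y_j'(y_j-Y_{-j}\tilde\alpha_j)}n, \tag{4}$$
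and let $\tilde\Theta_{j,j}=1/\tilde\tau_j^2$ and $\tilde\Theta_{j,-j}=-\tilde\alpha_j'/\tilde\tau_j^2$.

The scalar cancels in (4), so we take $\hat B'\hat B=I$ and write $P_{\hat B}=\hat B\hat B'$. Three quantities describe the $j$-th regression:

- The *complexity* $\hat r_j$ is the rank of $Y_{-j}P_{\hat B}$.
- The *retained signal* $\hat\eta_j$ is the square of the smallest nonzero singular value of that matrix, divided by $n$. We set $\hat\eta_j=\infty$ if $\hat r_j=0$.
- The *projection bias* is $\hat\Psi_j=\|Y_{-j}(I-P_{\hat B})\|^2/n$.

In (3), $\bar r=\max_j\hat r_j$, $\bar\eta=\min_j\hat\eta_j$ and $\bar\Psi=\max_j\hat\Psi_j$.

Remarks. 1. **Examples.** Ridgeless regression takes $\hat B=I_{p-1}$. Principal component regression (PCR) takes leading eigenvectors of $Y_{-j}'Y_{-j}$, whose number may depend on $Y_{-j}$.

2. **Independence.** The requirement that $\hat B$ be a function of $Y_{-j}$ is part of the definition in Bing et al. (2021). CCDS use it in Step 1 of the proof of their Theorem 1. It makes $u_j$ independent of $(Y_{-j},\hat B)$.

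## 4 Uniform Consistency of the General Estimator

Write
$$\ell_n=\sqrt{\frac{\log n}n},\qquad \rho=\max\left(\sqrt{\frac{\log n+\bar r}{n\bar\eta}},\ \frac1{\sqrt{\bar\xi}},\ \frac1{\sqrt{\bar\xi\bar\eta}}\right)\le r_{w1}.$$

### 4.1 Finite-Sample Bounds: Coefficients and Diagonal Entries

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-4n^{-C_p/2}$,*
$$\max_j\|\tilde\alpha_j\|\le C\left(\rho+s/\sqrt{\bar\eta}\right), \tag{5}$$
$$\max_j|\tilde\tau_j^2-\tau_j^2|\le C\left(\ell_n+\bar r/n+s+s^2\right), \tag{6}$$
$$\bar r/n\le C(1+s)\sqrt{p/n}\;\rho. \tag{7}$$

### 4.2 Consistent Estimation of Rows

Part (i) of the next theorem is CCDS Theorem 3. We deduce it from part (ii).

**Theorem 2.** *(i) Under Assumptions 1–5,*
$$\begin{aligned}\max_j\|\tilde\Theta_j-\Theta_j\|={}&O_p\left(K\sqrt{\frac{p\log p}n}\,r_{w1}\right)+O_p(d_{2n}r_{w1})\\&+O_p\left(\max\left(\frac{K^{3/2}}{\sqrt n},\ K\sqrt{\frac{\max(\log p,\log n)}n}\right)\right)=o_p(1).\end{aligned}$$

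*(ii) Let Assumptions 1–4 hold, and suppose that*
$$R_n:=\left(1+d_{2n}+\sqrt{p/n}\right)\rho+\ell_n\xrightarrow{p}0.$$
*Then $\max_j\|\tilde\Theta_j-\Theta_j\|\le CR_n$ with probability tending to one.*

Remarks. 1. **Sharper rate.** Neither $K$ nor $\bar\Psi$ appears explicitly in $R_n$. Assumption 5(i) is not used. Assumption 5(ii) serves only to make the third term in part (i) vanish.

2. **Interpolation.** By (7) and Lemma 1(iii), $R_n\xrightarrow{p}0$ forces $\bar r/n\xrightarrow{p}0$. The interpolating case $\bar r=n$, which CCDS also leave out of their Theorem 3, is thus excluded by the hypotheses themselves.

3. **Size of the loadings.** Lemma 1(iii) and Assumption 5(iii) imply $s\to0$. The rows of $\Theta$ are then within $O(s)$ of those of $\operatorname{diag}(\sigma_j^{-2})$. By (A.5) below, even the estimator $\operatorname{diag}(n/\|y_j\|^2)$ attains the rate in part (i). This explains why no analysis of the quality of the fit is needed.

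### 4.3 Loadings That Need Not Vanish

This subsection is not used in the proof of Theorem 2. It shows that the method also works without Assumption 5. The first statement, together with $\tau_j^2\ge c$, implies all of CCDS Theorem 2.

**Corollary 1.** *Under Assumptions 1–4, with probability at least $1-4n^{-C_p/2}$,*
$$\max_j|\tilde\tau_j^2-\tau_j^2|\le C\left[\left(\sqrt{Kp/n}+d_{2n}\right)r_{w1}+\ell_n\right].$$

Part (i) below is CCDS Theorem 1, except that we do not track the numerical constants. Part (ii) gives consistency with no condition on $d_{2n}$.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) With probability at least $1-2n^{-C_p/2}$, $\max_j\|\tilde\alpha_j-\alpha_j^*\|\le Cr_{w1}$.*

*(ii) If $R_n^*:=r_{w1}+\sqrt{K\bar\Psi/\bar\xi}+\bar r/n+\ell_n\xrightarrow{p}0$, then $\max_j\|\tilde\Theta_j-\Theta_j\|=O_p(R_n^*)$.*

Remark. **Pervasive factors.** Let $K$ be fixed, let $p\to\infty$, and let $\bar\xi/p$ be bounded away from zero. Since $c\bar\xi\le ps^2$, the quantity $s$ does not vanish, and Assumption 5 fails. Consider PCR with $K$ components. An $n\times p$ matrix $U$ with independent, centered, uniformly sub-Gaussian entries satisfies $\|U\|=O_p(\sqrt n+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5). Weyl's inequality and the law of large numbers for the factors then give $\bar\Psi=O_p(1+p/n)$ and $1/\bar\eta=O_p(1/p)$. Theorem 3(ii) yields the row-wise rate $O_p(p^{-1/2}+\ell_n)$.

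## 5 Conclusion

The consistency theorem of CCDS follows from the geometry of least squares and from bounds on three lengths: $\|u_j\|$, $\|H_ju_j\|$ and $\|Fa_j\|$. The diagonal entry needs no separate theory, since it is the reciprocal of a mean squared residual.

# Appendix

Appendix A proves the results of Section 4. Appendix B proves Lemma 1 and the tail bound, Lemma B.1. The complete proof of the main theorem consists of the first two proofs below and Appendix B.

## Appendix A

**Proof of Theorem 1.**

**Step 1 (least squares).** Let $Z_j=Y_{-j}\hat B$, and let $H_j=Z_jZ_j^+$ be the orthogonal projection onto its column space. Since $Z_jZ_j'=(Y_{-j}P_{\hat B})(Y_{-j}P_{\hat B})'$, the matrix $Z_j$ has exactly $\hat r_j$ nonzero singular values, each at least $\sqrt{n\bar\eta}$. We also have $\tilde\alpha_j=\hat BZ_j^+H_jy_j$, $Y_{-j}\tilde\alpha_j=H_jy_j$ and $\|Z_j\|_F\le\|Y\|_F$. These give, respectively,
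$$\|\tilde\alpha_j\|^2\le\frac{\|H_jy_j\|^2}{n\bar\eta},\qquad n\tilde\tau_j^2=\|y_j\|^2-\|H_jy_j\|^2,\qquad \bar r\le\frac{\|Y\|_F^2}{n\bar\eta}. \tag{A.1}$$

**Step 2 (three lengths).** With probability at least $1-4n^{-C_p/2}$, for all $j$,
$$\left|\frac{\|u_j\|^2}n-\sigma_j^2\right|\le C\ell_n,\qquad \|H_ju_j\|^2\le C(\bar r+\log n), \tag{A.2}$$
$$\|Fa_j\|^2\le Cns^2. \tag{A.3}$$
To see this, apply Lemma B.1 three times with $x=C_p\log n$:

- For the first bound, use part (ii) with $z=u_j/\sigma_j$.
- For the second, use part (i) with the same $z$ and $Q=H_j$, conditionally on $Y_{-j}$. Here $H_j$ is a function of $Y_{-j}$ of rank $\hat r_j\le\bar r$, and $u_j$ is independent of $Y_{-j}$.
- For the third, use part (i) with $z=Fa_j/\|\bar a_j\|$ and $Q=I_n$. The bound is trivial if $a_j=0$.

The total failure probability is at most $4pe^{-x}\le4n^{-C_p/2}$.

**Step 3 (substitution).** Insert $y_j=u_j+Fa_j$. By (A.2) and (A.3),
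$$\frac{\|H_jy_j\|^2}n\le\frac{2\|H_ju_j\|^2+2\|Fa_j\|^2}n\le C\left(\frac{\bar r+\log n}n+s^2\right), \tag{A.4}$$
$$\left|\frac{\|y_j\|^2}n-\sigma_j^2\right|\le C\ell_n+\frac{2\|u_j\|\|Fa_j\|+\|Fa_j\|^2}n\le C(\ell_n+s+s^2). \tag{A.5}$$
The first relation in (A.1) now gives (5). The second gives (6), because $\ell_n^2\le\ell_n$ and $|\tau_j^2-\sigma_j^2|\le s^2$ by Lemma 1(ii). Summing (A.5) over $j$ gives $\|Y\|_F^2\le Cnp(1+s)^2$, so the third relation yields
$$\left(\frac{\bar r}n\right)^2\le C(1+s)^2\,\frac pn\cdot\frac{\bar r}{n\bar\eta}\le C(1+s)^2\,\frac pn\,\rho^2.$$
This is (7). **Q.E.D.**

**Proof of Theorem 2.** (ii). Lemma 1(iii) and the definition of $\rho$ give
$$s+s/\sqrt{\bar\eta}\le Cd_{2n}\rho\le CR_n.$$
With probability tending to one, (5)–(7) hold and $R_n\le1$. Then $s\le C$, and (7) gives $\bar r/n\le CR_n$. By (5), (6) and Lemma 1(ii), each of $\|\tilde\alpha_j\|$, $|\tilde\tau_j^2-\tau_j^2|$ and $\|\alpha_j^*\|$ is at most $CR_n$, for all $j$.

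Since $\tau_j^2\ge c$ and $R_n\xrightarrow{p}0$, we also have $\min_j\tilde\tau_j^2\ge c/2$ with probability tending to one. Lemma 1(i) then gives, for all $j$,
$$\|\tilde\Theta_j-\Theta_j\|\le\frac{|\tilde\tau_j^2-\tau_j^2|}{\tilde\tau_j^2\tau_j^2}+\frac{\|\tilde\alpha_j\|}{\tilde\tau_j^2}+\frac{\|\alpha_j^*\|}{\tau_j^2}\le CR_n. \tag{A.6}$$

(i). The rank conditions make $s$ and $\bar\xi$ positive, so $d_{2n}>0$ by Lemma 1(iii). Being nondecreasing, $d_{2n}$ is bounded away from zero. Moreover $\rho\le r_{w1}$, and $K\sqrt{\log p}\ge1$ because $p\ge3$. Therefore
$$R_n\le C\left(K\sqrt{p\log p/n}\;r_{w1}+d_{2n}r_{w1}+\ell_n\right),$$
and $\ell_n$ is at most the third term of the stated rate. All three terms tend to zero in probability by Assumption 5, so part (ii) applies. **Q.E.D.**

The remaining two proofs concern Section 4.3 only. Both use $s^2\le\|\Sigma_f\|\max_j\|a_j\|^2\le CK$.

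**Proof of Corollary 1.** Lemma 1(iii) gives $s+s^2\le C\sqrt K\,s\le Cd_{2n}r_{w1}$. Inequality (7) gives $\bar r/n\le C\sqrt{Kp/n}\,r_{w1}$. Substitute both in (6). **Q.E.D.**

**Proof of Theorem 3.** We first remove the part of $Fa_j$ that the regression reproduces exactly, using the same splitting as CCDS. Fix $j$ and put $b=\bar A_{-j}(\bar A_{-j}'\bar A_{-j})^{-1}\bar a_j$. Then $\bar A_{-j}'b=\bar a_j$ and $\|b\|^2\le s^2/(c\bar\xi)\le CK/\bar\xi$. By Lemma 1(ii),
$$\|\alpha_j^*\|^2+|\tau_j^2-\sigma_j^2|\le CK/\bar\xi. \tag{A.7}$$
Since $A_{-j}'b=a_j$, equation (2) becomes
$$y_j=Z_j\hat B'b+u_j+v_j,\qquad v_j:=Y_{-j}(I-P_{\hat B})b-U_{-j}b.$$
The coordinates of $U_{-j}b$ are independent, with a common variance at most $\Gamma\|b\|^2$. If $b\ne0$, they are $\gamma$-sub-Gaussian after standardization. By Lemma B.1(i) with $Q=I_n$, outside an event of probability at most $n^{-C_p/2}$,
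$$\|v_j\|^2\le Cns_*^2\quad\text{for all }j,\qquad s_*^2:=K(1+\bar\Psi)/\bar\xi. \tag{A.8}$$

(i). The second bound in (A.2) also fails for some $j$ with probability at most $n^{-C_p/2}$. Outside these two events, $\|Z_j^+Z_j\|\le1$ gives
$$\|\tilde\alpha_j\|\le\|b\|+\frac{\|H_ju_j\|+\|v_j\|}{\sqrt{n\bar\eta}}\le Cr_{w1}.$$
Together with (A.7), this proves (i).

(ii). Because $(I-H_j)Z_j=0$, we have $n\tilde\tau_j^2=\|u_j+v_j\|^2-\|H_j(u_j+v_j)\|^2$. Inequalities (A.4) and (A.5) used nothing about $Fa_j$ except its length. Under (A.2) and (A.8), they therefore hold with $u_j+v_j$ and $s_*$ in place of $y_j$ and $s$. Hence
$$|\tilde\tau_j^2-\sigma_j^2|\le C(\ell_n+\bar r/n+s_*+s_*^2).$$
Now use $s_*\le R_n^*$, (A.7) and part (i). With probability tending to one, each of $\|\tilde\alpha_j\|$, $\|\alpha_j^*\|$ and $|\tilde\tau_j^2-\tau_j^2|$ is at most $CR_n^*$ for all $j$. Conclude as in (A.6). **Q.E.D.**

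## Appendix B

**Proof of Lemma 1.** Assumptions 1 and 2 give $\Sigma=A\Sigma_fA'+\operatorname{diag}(\sigma_j^2)$, which is positive definite.

(i). Let $w\in\mathbb R^p$ have $w_j=1$ and $w_{-j}=-\alpha_j^*$. The normal equations say that $(\Sigma w)_{-j}=0$. Consequently $(\Sigma w)_j=w'\Sigma w=\tau_j^2$. Thus $\Sigma w$ is $\tau_j^2$ times the $j$-th coordinate vector, and $\Theta_j=w/\tau_j^2$.

(ii). By independence, for every $b$,
$$E(y_{jt}-Y_{-jt}'b)^2=\sigma_j^2+\|\bar a_j-\bar A_{-j}'b\|^2+b'\Sigma_{U,-j}b.$$
The left side is at least $\tau_j^2$, with equality at $b=\alpha_j^*$. The last term lies between $c\|b\|^2$ and $\Gamma\|b\|^2$. This gives both inequalities, and $b=0$ gives the particular case.

(iii). The matrices $\bar A_{-j}'\bar A_{-j}$ and $A_{-j}\Sigma_fA_{-j}'$ have the same $K$ nonzero eigenvalues. Each is at least $\bar\xi\|\Sigma_{U,-j}\|\ge c\bar\xi$. Hence $d_{2n}^2\ge\|\bar A_{-j}\bar a_j\|^2\ge c\bar\xi\|\bar a_j\|^2$ for every $j$. **Q.E.D.**

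**Tail Inequalities**

**Lemma B.1.** *Let $z\in\mathbb R^n$ have independent $\gamma$-sub-Gaussian coordinates with mean zero and variance one, where $\gamma\ge1$. Let $0<x\le n$.*

*(i) If $Q$ is a fixed orthogonal projection of rank $r$, then $P\big(\|Qz\|^2>4\gamma^2(r+x)\big)\le e^{-x}$.*

*(ii) $P\big(\big|\|z\|^2-n\big|>12\gamma^2\sqrt{nx}\big)\le2e^{-x}$.*

**Proof.** (i). Let $g\sim N(0,I_n)$ be independent of $z$. Integrating the second expression below over $g$ gives the first, and integrating it over $z$ gives the inequality:
$$E\exp\left(\frac{\|Qz\|^2}{4\gamma^2}\right)=E\exp\left(\frac{g'Qz}{\sqrt2\,\gamma}\right)\le E\exp\left(\frac{\|Qg\|^2}4\right)=2^{r/2}. \tag{B.1}$$
Since $2^{r/2}\le e^r$, Markov's inequality proves (i).

(ii). The variables $w_t=(z_t^2-1)/(4\gamma^2)$ are independent and centered. Applying (B.1) to a coordinate projection gives $Ee^{|w_t|}\le\sqrt2\,e^{1/4}<2$. For $|\theta|\le1$, the exponential series gives $e^{\theta w}\le1+\theta w+\theta^2e^{|w|}$, so $Ee^{\theta w_t}\le e^{2\theta^2}$. With $\theta=\pm\sqrt{x/n}$, Markov's inequality yields
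$$P\Big(\pm\sum_tw_t>3\sqrt{nx}\Big)\le e^{2x-3x}=e^{-x}.$$
Adding the two bounds proves (ii). **Q.E.D.**
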